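# THE COST OF PREGROUPING IN THE ESTIMATION OF UNIMODAL DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* The maximum likelihood estimate of a unimodal density can be computed after grouping the data into equal bins. We ask whether this makes it better or worse. For a span of order $n^{-1/3}$, the error at a point where the density is positive and has nonzero slope converges to a lattice version of Chernoff's distribution, indexed by a standardized span $h$. We obtain the complete asymptotic expansion of this law as $h\to0$. When the position of the point in its bin is averaged out, grouping acts, to every order, as a change of variable in Groeneboom's Airy function formula. Up to an error $O(h^{5/2})$, it stretches Chernoff's distribution by the factor $1+\zeta(3/2)h^{3/2}/\{6(2\pi)^{3/2}\}$. For small $h$, grouping therefore increases the limiting mean square error, even at the center of a bin. For the linear spline estimate, away from bin centers, it lowers that error by an amount of order $h$. We also show that Chernoff's approximation has an error of exact order $1/n$ at interior points in isotonic regression with a linear mean, equal spacing and normal errors.

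*Key words and phrases:* Airy function, asymptotic expansions, Chernoff's distribution, linear spline MLE, pregrouping, Riemann zeta function, unimodal densities.

## 1. Introduction

The maximum likelihood estimate (MLE) of a unimodal density with a given mode is a histogram that selects its own bins. Bickel and Fan (1996) suggested rounding the data to a grid before computing it, in order to tame the spike at the mode and to save work. They showed that this *pregrouping* leaves the pointwise limit law unchanged if the span is $o(n^{-1/2})$, and they recommended 25 to 50 groups in practice. Their question was how much grouping can go unnoticed. We ask what grouping does when it starts to be noticed: does it help or hurt, and by how much? Either sign is conceivable, since grouping discards information but also smooths a rough estimate.

The effect appears in the limit when the span is of order $n^{-1/3}$. At a point where the density is positive and has nonzero slope, the limit law then depends on a standardized span $h$. We study this law for small $h$. Restricting Brownian motion to a lattice of span $h$ lowers its maximum by order $h^{1/2}$, so one expects an expansion in powers of $h^{1/2}$. Section 2 gives this expansion to all orders.

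The terms of order $h^{1/2}$ and $h$ turn out to vanish. The term of order $h^{3/2}$ is a pure change of scale, by the factor $1+\kappa h^{3/2}$, where
$$\kappa=-\frac{\zeta(-1/2)}{3\sqrt{2\pi}}=\frac{\zeta(3/2)}{6(2\pi)^{3/2}}=0.0276\ldots \tag{1.1}$$
and $\zeta$ is Riemann's zeta function. Fine grouping thus makes the limiting error larger. The loss is of larger order than the $h^2/12$ that Sheppard's correction would suggest.

The answer is reversed for the linear spline estimate, which Bickel and Fan also proposed to combine with pregrouping. Away from bin centers, its limiting mean square error falls by an amount of order $h$. Our expansion also yields the exact rate in Chernoff's approximation for isotonic regression with a linear mean, equal spacing and normal errors. Section 3 discusses practical points and what remains open. Proofs are in Section 4.

The MLE of a monotone density goes back to Grenander (1956). Its pointwise limit, found by Prakasa Rao (1969), is the distribution of Chernoff (1964). Groeneboom (1989) expressed that distribution through the Airy function; see also Daniels and Skyrme (1985). Isotonic estimation from grouped data was studied by Wright (1982), Zhang, Kim and Woodroofe (2001), and Tang, Banerjee and Kosorok (2012). The critical span $n^{-1/3}$ and the lattice limit are known from this work, and our Theorem 1 only adapts them to the present setting. Tang et al. proved that the lattice law tends to Chernoff's as the span shrinks. We know of no earlier determination of the rate, sign or form of the difference. For isotonic regression, Han and Kato (2022) bounded the error of Chernoff's approximation by $n^{-1/3}$, up to logarithms, under much more general assumptions than ours. The benefit of interpolating an ordinary histogram is classical (Scott (1985)).

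Our method builds on the idea of Chernoff (1965) and Siegmund (1979) that a discretely observed boundary acts like a displaced continuous one. For a straight boundary, Chang and Peres (1997) expanded the correction in values of the zeta function. We carry the correction to all orders for a parabola, and use their formula to identify the constants.

## 2. Problems and Main Results

Let $F_n$ be the empirical distribution function of $n$ independent observations from a unimodal density $f$ with mode $m_0$, and let $\hat m$ be any consistent estimate of $m_0$. Take a nonrandom grid $\{t_j\}$ with constant span $l_n$, and let $t_{\hat j}$ be the grid point nearest to $\hat m$. To the right of $t_{\hat j}$, the pregrouped MLE $\hat f_n^*$ is the slope of the least concave majorant of the points $(t_j,F_n(t_j))$, $j\ge\hat j$. To the left it is the slope of the greatest convex minorant of the points with $j\le \hat j$. The pregrouped linear spline estimate $\hat f^*_{nL}$ is the broken line through the values of $\hat f^*_n$ at the bin midpoints.

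Fix $x_0>m_0$ with $f(x_0)>0$ and $f'(x_0)<0$. Points to the left of the mode are handled by reflection. Let $x_n$ be the midpoint of the bin containing $x_0$, and suppose that
$$n^{1/3}l_n\Big\{\frac{f'(x_0)^2}{f(x_0)}\Big\}^{1/3}\to h\in(0,\infty),\qquad \frac{x_0-x_n}{l_n}\to\vartheta\in[-\tfrac12,\tfrac12]. \tag{2.1}$$

Let $W$ be a standard two-sided Brownian motion, and let $C_h$ be the least concave majorant of the points $(t,W(t)-t^2/2)$, $t\in h(\mathbb Z+\frac12)$. The sequence $D_{h,j}=C_h'(jh)+jh$ is stationary, and $D_h=D_{h,0}$ is symmetric about zero. Put
$$q_h(s)=P\{W(kh)+skh+(kh)^2/2>0\text{ for all }k\ge1\},\qquad p_h(s)=\frac{q_h(s)q_h(-s)}{h}.$$

**Theorem 1.** *Under* (2.1), *with $\alpha=|f(x_0)f'(x_0)|^{1/3}$,*
$$n^{1/3}\alpha^{-1}\{\hat f^*_n(x_0)-f(x_0)\}\xrightarrow{\mathcal L}D_h+\vartheta h,$$
$$n^{1/3}\alpha^{-1}\{\hat f^*_{nL}(x_0)-f(x_0)\}\xrightarrow{\mathcal L}D^L_{h,\vartheta}=(1-|\vartheta|)D_{h,0}+|\vartheta|D_{h,\operatorname{sgn}\vartheta}.$$
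*Moreover,*
$$P\{D_h\le y\}=h\sum_{j\ge0}p_h\big(y-(j+\tfrac12)h\big). \tag{2.2}$$
*In particular, $p_h$ is the density of $D_h+\Theta h$, where $\Theta$ is uniform on $[-\frac12,\frac12]$ and independent of $D_h$.*

Without grouping, the limit is $D_0=2^{2/3}Z$, where $Z$ maximizes $W(t)-t^2$ (Bickel and Fan (1996), Theorem 1). By Groeneboom (1989), $D_0$ has density
$$p_0(s)=\tfrac12g(s)g(-s),\qquad\text{where}\quad \hat g(\lambda)=\int e^{\lambda s}g(s)\,ds=\frac{2^{2/3}}{\operatorname{Ai}(2^{1/3}\lambda)},\quad\lambda\in i\mathbb R. \tag{2.3}$$
Our main result is that this formula survives grouping, to all orders, after a change of the variable $\lambda$. Throughout, $\delta=h^{1/2}$.

**Theorem 2.** *There is a formal power series $\rho(\nu,\epsilon)$ with real coefficients, satisfying*
$$\rho(\nu,0)=-\frac1{\sqrt{2\pi}}\sum_{r\ge0}\frac{\zeta(\frac12-r)}{r!\,(2r+1)}(-\nu)^r, \tag{2.4}$$
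*for which the following holds. Put $\xi(\lambda)=\lambda-\delta\rho(\delta^2\lambda,\delta^3)$, and define $g_0=g,g_1,g_2,\dots$ by the formal expansion*
$$\sum_{m\ge0}\delta^m\hat g_m(\lambda)=\frac{2^{2/3}\,\xi'(\lambda)^{1/2}}{\operatorname{Ai}(2^{1/3}\xi(\lambda))}. \tag{2.5}$$
*Then, for every integer $N\ge1$ and every $A>0$, as $h\to0$,*
$$\sup_s\,e^{A|s|}\Big|p_h(s)-\frac12\sum_{j+k<N}\delta^{j+k}g_j(s)g_k(-s)\Big|=O(\delta^N).$$

Each $g_m$ is a finite linear combination of the functions $s^jg^{(k)}(s)$. The coefficients of $\rho$ are constructed recursively in Lemma 3. Those in (2.4) suffice for all terms of $p_h$ below order $h^3$.

**Theorem 3.** *Let $\kappa$ be given by* (1.1), *$\kappa_1=\zeta(-3/2)/(20\sqrt{2\pi})$ and $g^\dagger(s)=(sg'(s))'$. For every $A>0$, uniformly in $s$ as $h\to0$,*
$$p_h(s)=p_0(s)-\kappa h^{3/2}\{sp_0(s)\}'+\kappa_1h^{5/2}\{g^\dagger(s)g(-s)+g^\dagger(-s)g(s)\}+O(h^3e^{-A|s|}).$$
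*In particular, the total variation distance between the laws of*
$$D_h+\Theta h\qquad\text{and}\qquad(1+\kappa h^{3/2})D_0$$
*is $O(h^{5/2})$.*

**Remark 1.** The constant $\rho(0,0)=0.5826\ldots$ is the usual continuity correction. It changes $q_h(s)$ by a relative amount of order $h^{1/2}$, but cancels from the product $q_h(s)q_h(-s)$. The stretch comes from the next coefficient in (2.4), which measures how the continuity correction varies with the drift.

We can now compare the grouped and ungrouped estimates at a fixed position in the bin.

**Theorem 4.** *For every $A>0$, uniformly in $y$ as $h\to0$,*
$$P\{D_h\le y\}=P\{D_0\le y\}-\kappa h^{3/2}yp_0(y)-\frac{h^2}{24}p_0'(y)+O(h^{5/2}e^{-A|y|}). \tag{2.6}$$
*Let $\ell\ge0$ be nondecreasing and nonconstant on $(0,\infty)$, with at most exponential growth. Then, uniformly for bounded $\vartheta$,*
$$E\ell(|D_h+\vartheta h|)-E\ell(|D_0|)=2\kappa h^{3/2}\int_{(0,\infty)}yp_0(y)\,d\ell(y)+O(h^2), \tag{2.7}$$
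*and this difference is strictly positive for all sufficiently small $h$. For squared error,*
$$E(D_h+\vartheta h)^2=(1+2\kappa h^{3/2})ED_0^2+(\vartheta^2-\tfrac1{12})h^2+O(h^{5/2}). \tag{2.8}$$

**Remark 2.** Bickel and Fan move each observation to an end of its bin. On one side of the mode, this shifts the estimate by one bin and so changes $\vartheta$ by $1$. Theorem 4 covers that version too.

The next result shows that interpolation turns the loss into a gain of larger order.

**Theorem 5.** *Uniformly in $|\vartheta|\le\frac12$ as $h\to0$,*
$$E(D^L_{h,\vartheta})^2=ED_0^2-\gamma|\vartheta|(1-|\vartheta|)h+O(h^{3/2}),$$
*where*
$$\gamma=\iint_{s+t<0}e^{(s^3+t^3)/6}g(s)g(t)\,ds\,dt\in(0,\infty).$$

Theorems 2 to 5 concern limit laws: first $n\to\infty$, and then $h\to0$. In one model the lattice law is almost exact, and the expansion becomes an expansion in $n$.

**Theorem 6.** *Let $Y_i=\beta_0+\beta_1i/n+\sigma\varepsilon_i$, $1\le i\le n$, where $\beta_1,\sigma>0$ and the $\varepsilon_i$ are independent standard normal variables. Let $(\hat\mu_i)$ be the nondecreasing least squares fit. If $i/n$ stays in a compact subset of $(0,1)$, then, uniformly in $y$,*
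$$P\Big\{\Big(\frac n{\beta_1\sigma^2}\Big)^{1/3}(\hat\mu_i-EY_i)\le y\Big\}=P\{D_0\le y\}-\frac{\kappa\beta_1}{\sigma n}\,yp_0(y)+O(n^{-4/3}).$$

## 3. Discussion

**Amount of Pregrouping.** In the original units, the leading relative increase in the scale of the error is
$$\kappa h^{3/2}\approx0.028\,(nl_n^3)^{1/2}\,|f'(x_0)|\,f(x_0)^{-1/2}.$$
For a standard normal sample of size 200, 25 groups have a span of about $0.22$, and this quantity is at most $0.022$. This lends support to the recommendation of Bickel and Fan. The figure is only a guide, since we have no explicit constants for the remainders.

**Confidence Intervals.** By (2.6), each fixed quantile of $|D_h+\vartheta h|$ is $1+\kappa h^{3/2}$ times the corresponding quantile of $|D_0|$, up to $O(h^2)$. A table of Chernoff's distribution can therefore be corrected for fine grouping by one multiplication, without simulating the lattice law.

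**Coarse Grouping.** We have determined the sign of the effect only for small $h$. We conjecture that $E(D_h+\Theta h)^2$ increases for all $h>0$, so that no span improves the histogram form of the MLE on average. We have not proved this. Our results also say nothing about the mode itself, where grouping serves to reduce the spike.

## 4. Proofs

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Positive constants $c$ and $C$ may change from line to line.

**Proof of Theorem 1.** For real $y$, put $a_n=f(x_0)+f'(x_0)(x_n-x_0)+\alpha yn^{-1/3}$. Let $T_n(y)$ be the smallest maximizer of $F_n(t)-a_nt$ over grid points $t\ge t_{\hat j}$. For fixed $j$, with probability tending to one,
$$\hat f_n^*(x_n+jl_n)\le a_n\quad\Longleftrightarrow\quad T_n(y)<x_n+jl_n. \tag{4.1}$$

Let $F$ be the true distribution function. The function $F(t)-f(x_0)t$ is concave on $[m_0,\infty)$, with a unique maximum there at $x_0$. By continuity, the maximum remains well separated on $[m',\infty)$ for some $m'<m_0$. Hence $T_n(y)\to x_0$ in probability. For every $\eta>0$, Lemma 4.1 of Kim and Pollard (1990) gives
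$$|(F_n-F)(t)-(F_n-F)(x_0)|\le\eta(t-x_0)^2+O_P(n^{-2/3})$$
uniformly near $x_0$. Comparison with the grid point nearest to $x_0$ then shows that $T_n(y)-x_0=O_P(n^{-1/3})$.

Put $w=\alpha/|f'(x_0)|$, so that $n^{1/3}l_n/w\to h$. The process
$$\frac{n^{2/3}}{\alpha w}\{F_n(x_n+wn^{-1/3}t)-F_n(x_n)-a_nwn^{-1/3}t\}$$
converges weakly, uniformly on compact sets, to $W(t)-t^2/2-yt$. This limit has an almost surely unique maximizer $T(y)$ on $h(\mathbb Z+\frac12)$, and $T(y)<jh$ exactly when $C_h'(jh)\le y$. Apply (4.1) to finitely many pairs $(j,y)$ at once. It follows that the variables $n^{1/3}\alpha^{-1}\{\hat f_n^*(x_n+jl_n)-f(x_0)\}$, $|j|\le1$, converge jointly to $C_h'(jh)+\vartheta h$. This gives both limits.

The increments of $W$ on the two sides of a lattice point $t$ are independent, so
$$P\{T(y)=t\}=q_h(y+t)q_h(-y-t)=hp_h(y+t). \tag{4.2}$$
Summing over $t<0$ gives (2.2). Finally, the density of $D_h+\Theta h$ at $y$ is $h^{-1}P\{y-h/2<D_h\le y+h/2\}=p_h(y)$. $\square$

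The proof of Theorem 2 rests on four lemmas. We build a function that is almost harmonic for the killed random walk, from a continuous-time solution and a correction near the boundary. For $y\ge0$, let
$$u(s,y)=P\{y+W(r)+sr+r^2/2>0\text{ for all }r>0\}.$$
The function $g$ in (2.3) is
$$g(s)=e^{-s^3/6}\,\partial_yu(s,0);$$
see Groeneboom (1989) or Groeneboom, Lalley and Temme (2015). It is positive, and by (2.3) it is a Schwartz function.

**Lemma 1.** *The function $u$ has a $C^\infty$ extension to $\mathbb R^2$, each derivative of which is bounded by a polynomial in $|s|$. It vanishes at $y=0$, and $\mathcal Ru=0$ for $y\ge0$, where $\mathcal R=\partial_s+s\partial_y+\frac12\partial_y^2$. For $s,y\ge2$, the function $1-u$ and each of its derivatives are bounded by $Cs^Ce^{-sy/2}$.*

**Proof.** As a survival probability, $u$ is a bounded solution of the backward equation $\mathcal Ru=0$ with zero boundary values. Near a point $(s,y)$, rescale space by $1+|s|$ and time by $(1+|s|)^2$. The coefficients of the rescaled equation, and their derivatives, are uniformly bounded. The interior and boundary Schauder estimates (Friedman (1964)) give the polynomial bounds on $y\ge0$.

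For $s\ge0$, dropping the term $r^2/2$ shows that $1-u\le e^{-2sy}$. The interior estimates applied to $1-u$ then give the last assertion. The extension operator of Seeley (1964), applied in $y$, preserves the polynomial bounds. $\square$

Let $\mathcal E$ be the class of continuous functions on $[0,\infty)$ that are bounded by a polynomial times $e^{-x}$. Put $\mathcal PB(x)=\int_0^\infty\phi(x'-x)B(x')\,dx'$.

**Lemma 2.** *For each $r\in\mathcal E$ there are a constant $a$ and a function $b\in\mathcal E$ such that $(I-\mathcal P)(a+b)=r$ on $[0,\infty)$.*

**Proof.** Let $k(x)=(1+x)^{-1}$. Then $(\mathcal P-I)k(x)\sim x^{-3}$ as $x\to\infty$, while $(I-\mathcal P)1=\Phi(-x)>0$. For a large constant $M$ we therefore have $(I-\mathcal P)(M-k)\ge c|r|$. By telescoping, $\sum_j\mathcal P^j|r|\le M/c$. Thus $B=\sum_{j\ge0}\mathcal P^jr$ is a bounded continuous solution of $(I-\mathcal P)B=r$.

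Set $B=0$ on $(-\infty,0)$ and $r_1=B-\phi*B$. Then $r_1=r$ on $[0,\infty)$, and $r_1$ has Gaussian decay at $-\infty$. The function
$$\frac1{e^{t^2/2}-1}-\frac{2e^{-t^2/2}}{t^2}$$
is analytic, with Gaussian decay, in the strip $|\operatorname{Im}t|\le2$. It is therefore the Fourier transform of a function $\tau$ with $|\tau(x)|\le Ce^{-2|x|}$.

Taking Fourier transforms shows that the bounded function $B_1=B-r_1-\tau*r_1$ satisfies $B_1''=-2\phi*r_1$. The restrictions of $r_1$, $\tau*r_1$ and $\phi*r_1$ to $[0,\infty)$ belong to $\mathcal E$. A bounded function with second derivative in $\mathcal E$ is a constant plus an element of $\mathcal E$. Hence $B$ has the required form. $\square$

We next work with formal power series in $(\nu,\epsilon)$, all operations being performed coefficientwise. Let $\mathcal H=\frac12\partial_x^2-\nu-\epsilon x$. There is a unique series $S(x,z)=x+z+\cdots$, with coefficients polynomial in $(x,z)$, such that
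$$\mathcal HS=0,\qquad S(-z,z)=0,\qquad\partial_xS(-z,z)=1.$$
Let $K_t$ be the integral operator with the symmetric kernel
$$K_t(x,x')=\frac1{\sqrt t}\,\phi\Big(\frac{x'-x}{\sqrt t}\Big)\exp\Big\{-t\nu-\frac{t\epsilon(x+x')}2+\frac{t^3\epsilon^2}{24}\Big\},$$
and let $K=K_1$. The kernel satisfies $\partial_tK_t=\mathcal HK_t$ in either variable. Hence $K_t\psi=\psi$ whenever $\psi$ has polynomial coefficients and $\mathcal H\psi=0$. Write $1_+$ and $1_-$ for the indicators of the two half-lines.

**Lemma 3.** *There are a series $\rho$ with real coefficients and a series $b$ with coefficients in $\mathcal E$ such that $\psi(x)=S(x,\rho)$ satisfies*
$$b=K(1_+b)-K(1_-\psi)\quad\text{on }[0,\infty). \tag{4.3}$$
*Moreover,* (2.4) *holds, and $\Psi=\psi+b$ satisfies*
$$\Psi(0)=2^{-1/2}(1-\epsilon\,\partial_\nu\rho)^{1/2}. \tag{4.4}$$

**Proof.** *Existence.* The coefficient of $\nu^j\epsilon^k$ in $\psi$ is $\rho_{jk}$ plus a polynomial in $x$ determined by coefficients of $\rho$ of lower total degree. Since $\int_{-\infty}^0\phi(x'-x)\,dx'=(I-\mathcal P)1$, the corresponding coefficient of (4.3) reads
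$$(I-\mathcal P)(\rho_{jk}+b_{jk})=r_{jk},$$
where $r_{jk}\in\mathcal E$ is determined by terms of lower degree. Lemma 2 solves these equations in turn. By (4.3), the coefficients of $b'$ also lie in $\mathcal E$.

*The value at zero.* Since $K\psi=\psi$, equation (4.3) says that $\Psi=K(1_+\Psi)$ on $[0,\infty)$. Put
$$\chi=(\partial_x-\epsilon\partial_\nu)\psi,\qquad d=(\partial_x-\epsilon\partial_\nu)b.$$
By uniqueness, $S(x,z;\nu,\epsilon)=S(x+z,0;\nu-\epsilon z,\epsilon)$. Therefore $\chi=(1-\epsilon\partial_\nu\rho)\,\partial_zS(x,\rho)$, and $\mathcal H\chi=0$. The Wronskian $\partial_xS\,\partial_zS-S\,\partial_x\partial_zS$ does not depend on $x$, and equals $1$ at $x=-z$. Thus
$$\psi'\chi-\psi\chi'=1-\epsilon\partial_\nu\rho. \tag{4.5}$$

The kernel of $K$ is annihilated by $\partial_x+\partial_{x'}-\epsilon\partial_\nu$. Applying $\partial_x-\epsilon\partial_\nu$ to $\Psi=K(1_+\Psi)$ and integrating by parts gives
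$$d=K(1_+d)-K(1_-\chi)+K(\cdot,0)\Psi(0).$$
Let $\langle\cdot,\cdot\rangle$ denote the integral of a product over $(0,\infty)$, and pair the last identity with $\Psi$. By symmetry of the kernel, the terms containing $d$ cancel. This leaves $\Psi(0)^2=\langle\Psi,K(1_-\chi)\rangle$. Also, by (4.3),
$$\langle b,K(1_-\chi)\rangle=\langle b,\chi-K(1_+\chi)\rangle=\langle b-K(1_+b),\chi\rangle=-\langle\chi,K(1_-\psi)\rangle.$$
Hence $\Psi(0)^2=J(1)$, where
$$J(t)=\iint_{x>0>x'}K_t(x,x')\{\psi(x)\chi(x')-\chi(x)\psi(x')\}\,dx'\,dx.$$

Clearly $J(0+)=0$. To differentiate $J$, write $\partial_tK_t=\mathcal HK_t$ in the variable carried by $\chi$, and integrate by parts. The boundary terms from the two products combine to give
$$J'(t)=\tfrac12\{(K_t\psi)'(0)\chi(0)-(K_t\psi)(0)\chi'(0)\}.$$
Since $K_t\psi=\psi$, (4.5) yields $\Psi(0)^2=\frac12(1-\epsilon\partial_\nu\rho)$. This is (4.4) up to sign.

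*The case $\epsilon=0$.* Put $\nu=\mu^2/2$ with $\mu>0$ small, so that $S(x,z)=\sinh\{\mu(x+z)\}/\mu$. Let $\rho_N$ and $b_N$ be the truncations of $\rho$ and $b$ at degree $N$ in $\nu$, and put
$$U(x)=2\mu e^{-\mu(x+\rho_N)}\{S(x,\rho_N)+b_N(x)\}.$$
This function is bounded on $[0,\infty)$ and tends to $1$ at infinity.

Let $X_k=W(k)+\mu k$. Because $\phi(x'-x-\mu)e^{-\mu x'}=e^{-\mu x}K(x,x')$, equation (4.3) gives
$$\big|U(x)-E[U(x+X_1);\,x+X_1>0]\big|\le C\mu^{2N+2}e^{-x/2}\le C\mu^{2N+2}e^{-\mu x},\qquad x\ge0.$$
Sum these errors along the killed walk, using $\sum_kEe^{-\mu X_k}=O(\mu^{-2})$. The result is
$$P\{X_k>0\text{ for all }k\ge1\}=U(0)+O(\mu^{2N})=\pm\sqrt2\,\mu e^{-\mu\rho_N}+O(\mu^{2N}).$$
The sign must be positive, which completes the proof of (4.4).

Chang and Peres (1997) proved that, for $0<\mu<2\sqrt\pi$, the mean first ascending ladder height of $(X_k)$ is
$$\frac1{\sqrt2}\exp\Big\{-\frac{\mu}{\sqrt{2\pi}}\sum_{r\ge0}\frac{\zeta(\frac12-r)}{r!\,(2r+1)}\Big(-\frac{\mu^2}2\Big)^r\Big\}.$$
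By duality and Wald's identity, the probability above equals $\mu$ divided by this mean. As $N$ is arbitrary, (2.4) follows. $\square$

**Lemma 4.** *Let $L=\log(1/\delta)$, and define $g_m$ by* (2.5) *with $\rho$ from Lemma* 3. *For every $N$, uniformly in $|s|\le L$ as $h\to0$,*
$$q_h(s)=\frac\delta{\sqrt2}\,e^{s^3/6}\sum_{m<N}\delta^mg_m(s)+O(\delta^{N-2}).$$

**Proof.** *Step 1: the approximation.* Substitute $\nu=-\delta^2\partial_s$ and $\epsilon=\delta^3$. A series in $(\nu,\epsilon)$ then becomes a series in $\delta$ whose coefficients are commuting differential operators in $s$.

Let $\omega(s,y)=e^{sy-s^3/6}$. The equation $\mathcal R(V/\omega)=0$ is equivalent to
$$\partial_sV+\tfrac12\partial_y^2V=yV. \tag{4.6}$$
Put $V_k=\omega\,\partial_y^ku/k!$. The operator $\mathcal R$ commutes with $\partial_y$, and (4.6) is preserved by $\partial_s$. So every $\partial_s^jV_k$ solves (4.6) on $y\ge0$. Define
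$$G=\sum_{k\ge0}(\delta\rho)^k\Big[\frac{(-s)^kg(s)}{k!}\Big],\qquad\sum_m\delta^mV^{(m)}=\sum_{k\ge0}(\delta\rho)^kV_k,\qquad\sum_m\delta^mB^{(m)}(s,x)=\delta\,b(x)G.$$
Here $V^{(0)}=\omega u$. For $m\ge1$, $V^{(m)}$ is a finite combination of the $\partial_s^jV_k$ with $k\ge1$.

We claim that, after Taylor expansion in $\delta$,
$$\sum_m\delta^mV^{(m)}(s,\delta x)=\delta\,\psi(x)G. \tag{4.7}$$
For real $z$, the Taylor series of $\omega(s,\delta x)u(s,\delta x+\delta z)$ is $\sum_k(\delta z)^kV_k(s,\delta x)$. Its coefficients are polynomials in $(x,z)$, and by (4.6) it is annihilated by $\mathcal H$. At $x=-z$ it vanishes and has $x$-derivative $\delta e^{-\delta zs}g(s)$. These properties determine the series, so
$$\sum_k(\delta z)^kV_k(s,\delta x)=\delta\,S(x,z)\sum_k(\delta z)^k\frac{(-s)^kg(s)}{k!}.$$
Equate the coefficients of $z^j$, apply $\rho^j$ on the left, and sum over $j$. Since $\rho$ commutes with the coefficients of $S$, this proves (4.7).

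The transform in (2.3) turns $-\partial_s$ into multiplication by $\lambda$, and multiplication by $s$ into $\partial_\lambda$. Hence $\hat G=\hat g(\xi(\lambda))$, and $1-\epsilon\partial_\nu\rho$ becomes $\xi'(\lambda)$. By (4.4) and (4.7),
$$\sum_m\delta^m\{V^{(m)}(s,0)+B^{(m)}(s,0)\}=\delta\Psi(0)G=\frac\delta{\sqrt2}\sum_m\delta^mg_m(s). \tag{4.8}$$

Let $V=\sum_{m\le N}\delta^mV^{(m)}$ and $B=\sum_{m\le N}\delta^mB^{(m)}$, and put
$$U(s,y)=\frac{V(s,y)+B(s,y/\delta)}{\omega(s,y)},\qquad y\ge0.$$
In view of (4.8), we must show that $q_h(s)=U(s,0)+O(\delta^{N-2})$.

*Step 2: the error in one step.* Let $Y(r)=y+sr+r^2/2+W(r)$. We show that, uniformly in $|s|\le4L$ and $y\ge0$,
$$U(s,y)-E[U(s+h,Y(h));\,Y(h)>0]=O(\delta^{N+1}L^C). \tag{4.9}$$
Put $x=y/\delta$. A direct calculation shows that the density of $Y(h)/\delta$ at $x'$, multiplied by $\omega(s,y)/\omega(s+h,\delta x')$, is
$$k_\delta(x,x')=\phi(x'-x)\exp\{-\delta^3(x+x')/2+\delta^6/24\}.$$
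The left side of (4.9) is therefore $I_1+I_2/\omega(s,y)$, where
$$I_1=(V/\omega)(s,y)-E\,(V/\omega)(s+h,Y(h)),$$
$$I_2=B(s,x)-\int_0^\infty k_\delta(x,x')B(s+\delta^2,x')\,dx'+\int_{-\infty}^0k_\delta(x,x')V(s+\delta^2,\delta x')\,dx'.$$

By Lemma 1, all derivatives of $V/\omega$ are polynomially bounded on $\mathbb R^2$, and $\mathcal R(V/\omega)$ vanishes for $y\ge0$. For $y<0$, Taylor's formula gives
$$|\mathcal R(V/\omega)(s,y)|\le C(1+|s|+|y|)^C|y|^{N+1}.$$
For $r\le h$, the negative part of $Y(r)$ has $p$th moment $O(\delta^p)$ for every $p$. Itô's formula now gives $I_1=O(\delta^{N+1}L^C)$.

Next regard $I_2$ as a function of $\delta$, with $s$ and $x$ fixed. The shift $s\mapsto s+\delta^2$ has Taylor series $e^{-\nu}$. By (4.7), the Taylor series of $I_2$ agrees through order $N$ with
$$\delta\{b-K(1_+b)+K(1_-\psi)\}G,$$
which is zero by (4.3).

It remains to bound the Taylor remainder. Lemma 1 gives $|g^{(j)}(s)|\le C(1+|s|)^Ce^{-s^3/6}$. On $[0,\delta]$, the derivatives of order $N+1$ of the two integrands are consequently at most
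$$CL^Ce^{-s^3/6}(1+x+|x'|)^C\phi(x'-x)e^{-x'}.$$
Thus $|I_2|\le C\delta^{N+1}L^Ce^{-s^3/6-x/2}$. Since $1/\omega(s,\delta x)\le e^{s^3/6+x/2}$ for small $\delta$, (4.9) follows.

*Step 3: summation.* Take $y=0$ and $|s|\le L$. Let $k^*$ be the first $k$ with $s+kh\ge3L$, and put $s^*=s+k^*h$ and $Y^*=Y(k^*h)$. Since $k^*\le5L\delta^{-2}$, summing (4.9) along the walk gives
$$U(s,0)=E[U(s^*,Y^*);\,Y(kh)>0\text{ for }1\le k\le k^*]+O(\delta^{N-2}).$$
The variable $Y^*$ is normal, with mean at least $4L^2$ and variance at most $5L$. So $P\{Y^*<L^2\}\le e^{-cL^3}$, while $|U(s^*,y)|\le CL^C$ for $0\le y<L^2$.

For $y\ge L^2$, Lemma 1 and the decay of $b$ give $|U(s^*,y)-1|\le Ce^{-cL^2}$. From such a position the walk is killed later with probability at most $e^{-2s^*y}$. All these errors are smaller than any power of $\delta$. Hence $U(s,0)=q_h(s)+O(\delta^{N-2})$. $\square$

**Proof of Theorem 2.** For $s\ge1$ and $h\le1$, choose a multiple $r$ of $h$ in $[s,s+1]$. Then
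$$q_h(-s)\le P\{W(r)>sr-r^2/2\}\le Ce^{-s^3/9}. \tag{4.10}$$
Each $g_m$ is bounded, and is at most $C(1+s)^Ce^{-s^3/6}$ in absolute value for $s\ge0$. Thus $|g_j(s)g_k(-s)|\le Ce^{-|s|^3/9}$. These bounds prove the assertion on $|s|>L$.

On $|s|\le L$ we have $e^{A|s|}\le\delta^{-A}$. Apply Lemma 4 at $s$ and $-s$, with an integer $N'\ge N+A+4$ in place of $N$, and multiply. The factors $e^{\pm s^3/6}$ cancel, and
$$p_h(s)=\frac12\sum_{j,k<N'}\delta^{j+k}g_j(s)g_k(-s)+O(\delta^{N'-4}).$$
After multiplication by $e^{A|s|}$, both the remainder and the terms with $j+k\ge N$ are $O(\delta^N)$. $\square$

**Proof of Theorem 3.** Let $\lambda_0=\rho(0,0)\delta+\cdots$ be the formal power series that solves $\xi(\lambda_0)=0$. Replacing $\lambda$ by $\lambda+\lambda_0$ in (2.5) multiplies $\sum\delta^mg_m(s)$ by $e^{\lambda_0s}$. This does not change the product of its values at $s$ and $-s$.

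By (2.4), the coefficients of $\nu$ and $\nu^2$ in $\rho$ are $-\kappa$ and $-2\kappa_1$. Hence
$$\xi(\lambda+\lambda_0)=(1+\kappa\delta^3)\lambda+2\kappa_1\delta^5\lambda^2+O(\delta^6).$$
Through order $\delta^5$, the shifted transform is
$$\hat g+\kappa\delta^3(\lambda\hat g'+\hat g/2)+2\kappa_1\delta^5(\lambda^2\hat g'+\lambda\hat g).$$
This is the transform of $g-\kappa\delta^3(sg'+g/2)+2\kappa_1\delta^5g^\dagger$. Theorem 2 with $N=6$ gives the expansion.

The last assertion follows because $(1+\kappa h^{3/2})D_0$ has density $p_0-\kappa h^{3/2}(sp_0)'+O(h^3e^{-|s|})$. $\square$

**Proof of Theorem 4.** For $y\le0$, insert Theorem 3 into (2.2). The Euler–Maclaurin formula for the midpoint rule gives
$$h\sum_{j\ge0}p_0\big(y-(j+\tfrac12)h\big)=P\{D_0\le y\}-\frac{h^2}{24}p_0'(y)+O(h^4e^{-A|y|}).$$
The corresponding sum for $(sp_0)'$ is $yp_0(y)+O(h^2e^{-A|y|})$. The remaining terms contribute $O(h^{5/2}e^{-A|y|})$. This proves (2.6) for $y\le0$. The case $y>0$ follows because $D_h$ is symmetric and has no atoms.

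For $y>0$, evaluating (2.6) at $\pm y-\vartheta h$ gives
$$P\{|D_h+\vartheta h|>y\}-P\{|D_0|>y\}=2\kappa h^{3/2}yp_0(y)-(\vartheta^2-\tfrac1{12})h^2p_0'(y)+O(h^{5/2}e^{-Ay}).$$
Integrate against $d\ell(y)$, with $A$ large, to obtain (2.7). The choice $\ell(y)=y^2$ gives (2.8). The integral in (2.7) is positive because $p_0>0$. $\square$

**Proof of Theorem 5.** Let $\Delta=C_h'(0)-C_h'(h)$ be the drop in slope at $h/2$. Then $D_{h,0}-D_{h,1}=\Delta-h$, which has mean zero by stationarity. Therefore
$$E(D^L_{h,\vartheta})^2=ED_h^2-|\vartheta|(1-|\vartheta|)(E\Delta^2-h^2).$$

Now $\Delta$ is the length of the set of $s$ for which $T(s-h/2)=h/2$. As in (4.2), this event is the intersection of two independent events. One increases with $s$ and has probability $q_h(s)$. The other decreases with $s$ and has probability $q_h(-s)$. By Fubini's theorem,
$$E\Delta^2=2\iint_{s+t<0}q_h(s)q_h(t)\,ds\,dt.$$

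On this region the coordinate of larger absolute value is negative. By (4.10), the part outside $[-L,L]^2$ is smaller than any power of $\delta$. The same is true of the integrals of $e^{(s^3+t^3)/6}|g_j(s)g_k(t)|$, by the bounds on $g_m$; in particular $\gamma<\infty$. On the square, Lemma 4 with $N$ large gives $E\Delta^2=\gamma h+O(h^{3/2})$. The result follows from (2.8). $\square$

**Proof of Theorem 6.** Take $\delta^3=\beta_1/(\sigma n)$ and $h=\delta^2$. The variables $(Y_{i-j}-EY_i)/(\sigma\delta)$ are independent and normal, with means $-jh$ and variance $1/h$. They have the law of the difference quotients of $W(t)-t^2/2$ on $h(\mathbb Z+\frac12)$. The normalized error in the theorem is thus distributed as the slope at zero of the least concave majorant formed from the lattice points in a window containing $[-cn^{1/3},cn^{1/3}]$.

For $|y|\le\log n$, (4.2) and (4.10) show that $T(y)$ lies in this window except with probability $O(n^{-2})$. The probability in the theorem is then $P\{D_h\le y\}+O(n^{-2})$. By monotonicity and (4.10), the same holds for $|y|>\log n$. Since $h^{3/2}=\beta_1/(\sigma n)$ and $h^2=O(n^{-4/3})$, the conclusion follows from (2.6). $\square$

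## References

Bickel, P. J. and Fan, J. (1996). Some problems on the estimation of unimodal densities. Statist. Sinica **6**, 23-45.

Chang, J. T. and Peres, Y. (1997). Ladder heights, Gaussian random walks and the Riemann zeta function. Ann. Probab. **25**, 787-802.

Chernoff, H. (1964). Estimation of the mode. Ann. Inst. Statist. Math. **16**, 31-41.

Chernoff, H. (1965). Sequential tests for the mean of a normal distribution IV (discrete case). Ann. Math. Statist. **36**, 55-68.

Daniels, H. E. and Skyrme, T. H. R. (1985). The maximum of a random walk whose mean path has a maximum. Adv. Appl. Probab. **17**, 85-99.

Friedman, A. (1964). Partial Differential Equations of Parabolic Type. Prentice-Hall, Englewood Cliffs.

Grenander, U. (1956). On the theory of mortality measurement, Part II. Skand. Akt. **39**, 125-153.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. Probab. Theory Related Fields **81**, 79-109.

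Groeneboom, P., Lalley, S. and Temme, N. (2015). Chernoff's distribution and differential equations of parabolic and Airy type. J. Math. Anal. Appl. **423**, 1804-1824.

Han, Q. and Kato, K. (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. Ann. Appl. Probab. **32**, 1459-1498.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. Ann. Statist. **18**, 191-219.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. Sankhyā Ser. A **31**, 23-36.

Scott, D. W. (1985). Frequency polygons: theory and application. J. Amer. Statist. Assoc. **80**, 348-354.

Seeley, R. T. (1964). Extension of $C^\infty$ functions defined in a half space. Proc. Amer. Math. Soc. **15**, 625-626.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. Adv. Appl. Probab. **11**, 701-719.

Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. Ann. Statist. **40**, 45-72.

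Wright, F. T. (1982). Monotone regression estimates for grouped observations. Ann. Statist. **10**, 278-286.

Zhang, R., Kim, J. and Woodroofe, M. (2001). Asymptotic analysis of isotonic estimation for grouped data. J. Statist. Plann. Inference **98**, 107-117.
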